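# NEGATIVE AUTOCORRELATION AT A SINGLE LAG IN IRREVERSIBLE STOCHASTIC DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral methods for learning stochastic differential equations (SDEs) turn the lag-$\tau$ autocorrelation $\nu(\phi)$ of an observable into a rate $\tau^{-1}\ln\nu(\phi)$. For a reversible SDE this logarithm always exists. We determine which other elliptic diffusions on a closed $d$-dimensional manifold have this property. All stationary autocorrelations at one given lag are nonnegative if and only if the current velocity generates a flow of isometries that returns to the identity at time $\tau$. In every other case, for large $N$, at least $cN^{1-1/d}$ of the $N$ leading eigenvalues of the symmetrized Koopman operator are negative, with $c>0$ independent of $\tau$. The count extends to sampling out of equilibrium, where its exponent is optimal. The negative values are smaller than every power of $\tau$, so no short-time expansion detects them.

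## 1 INTRODUCTION

Reversibility leaves a simple trace in data: no observable of a reversible continuous-time Markov process is negatively correlated with its own past. Methods that read relaxation rates from autocorrelations rely on this fact, but they are also applied to systems with circulating currents.

Consider the autonomous SDE
$$dX_t=\boldsymbol b(X_t)\,dt+\boldsymbol\sigma(X_t)\,dB_t,\qquad \mathbf D=\boldsymbol\sigma\boldsymbol\sigma^\top,\tag{1}$$
observed with step $\tau$. The KoopSDE algorithm (Anonymous, 2026) learns $N$ real orthonormal observables and assigns to each the rate
$$\tau^{-1}\ln\nu(\phi),\qquad \nu(\phi)=\frac{\mathbb E[\phi(X_0)\phi(X_\tau)]}{\mathbb E[\phi(X_0)^2]}.\tag{2}$$
It then fits $\boldsymbol b$ and $\mathbf D$ to these pairs, without assuming reversibility. This raises a question. *For which SDEs is the logarithm in Eq. (2) defined for every observable?*

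Every finite-state chain has this property at small $\tau$, because its transition matrix is close to the identity. Diffusions turn out to be rigid. Our contributions are the following.

- **Classification at one lag.** The property holds exactly for reversible diffusions and for their compositions with a symmetry flow of period $\tau$ (Theorem 5.2).
- **A count of negative modes.** Otherwise, at least $cN^{1-1/d}$ of the $N$ leading modes have negative autocorrelation (Theorems 5.1 and 5.2). This applies to every exact minimizer of the population loss of KoopSDE (Corollary 5.3). Over general sampling laws, the exponent cannot be improved (Proposition 6.1).
- **Size of the effect.** The negative autocorrelations are $\mathcal O(\tau^p)$ for every $p$ (Theorem 5.4).

Table 1: Consequences of nonnegative autocorrelation for all observables.

| Work | Setting | Lags required | Conclusion | Counts negative modes |
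|---|---|---|---|---|
| DePrima & Richard (1973) | Bounded operators | $\tau,2\tau,3\tau,\dots$ | Self-adjointness | ✗ |
| This paper | Elliptic diffusions | $\tau$ alone | Self-adjointness, and the form of the drift | ✓ |

## 2 RELATED WORK

**Spectral learning of SDEs.** Hansen et al. (1998) and Crommelin & Vanden-Eijnden (2006) recover coefficients from eigenpairs. Maximizing autocorrelations over orthonormal observables is the variational principle of Noé & Nüske (2013). Wu et al. (2017) study the bias caused by symmetrizing covariances out of equilibrium. Wu & Noé (2020) use singular functions for irreversible dynamics, and these functions are also our main tool.

**Positivity and reversibility.** Positivity is a classical necessary condition for embedding a chain in a reversible process (Florens et al., 1998). The closest converse we know is that of DePrima & Richard (1973): a bounded operator is positive if all its powers have nonnegative real part. Chen et al. (2006) relate reversibility to monotonicity of power spectra, which also involves all lags. At one lag, self-adjointness is equivalent to detailed balance (see Colbrook et al., 2026). That criterion needs the antisymmetric part of the operator, which autocorrelations do not see. We know of no earlier converse from a single lag for general elliptic diffusions, and no earlier count of the negative modes.

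**Analytic tools.** Our proof adapts three older ideas. They are the Dirichlet quotient inequality of Bardos & Tartar (1973), the trace formula for evolving volumes of Constantin & Foias (1985), and the use of commutator traces to rule out almost commuting projections, as in Helton & Howe (1973) and Voiculescu (1979).

## 3 PRELIMINARIES AND DISCUSSIONS

### 3.1 Problem Setting

The state space $\mathcal S$ is a closed connected smooth manifold of dimension $d\ge1$, for example a torus. The coefficients are smooth, and $\mathbf D$ is positive definite. Thus $\mathbf D^{-1}$ is a Riemannian metric. A vector field is *Killing* if its flow preserves this metric.

The *sampling law* $\mu$ of $X_0$ has a smooth positive density $\rho$. The main case is the invariant law, but we assume invariance only where stated. We work in complex $L^2=L^2(\mu)$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the trace and Hilbert–Schmidt norms. Constants may depend on the SDE and on $\mu$, and also on $\tau$ unless stated otherwise.

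### 3.2 Symmetrized Koopman Operator

Let $\mathcal K^tf(\boldsymbol x)=\mathbb E[f(X_t)\mid X_0=\boldsymbol x]$. This semigroup is analytic on $L^2$. For $t>0$, both $\mathcal K^t$ and its adjoint are smoothing and injective. Put
$$\mathcal K=\mathcal K^\tau,\qquad \mathcal R=\tfrac12(\mathcal K+\mathcal K^*).$$
The operator $\mathcal R$ is real, compact and self-adjoint, and $\nu(\phi)=\langle\mathcal R\phi,\phi\rangle/\|\phi\|^2$ for real $\phi\neq0$. List its eigenvalues by decreasing modulus, with positive ones first in a tie. Let $n_-(N)$ be the number of negative entries among the first $N$.

### 3.3 Infinitesimal Generator

The generator splits as
$$\mathcal L=-A+V,\qquad Af=-\frac1{2\rho}\nabla\cdot(\rho\mathbf D\nabla f),\qquad V=\Big(\boldsymbol b-\frac{\nabla\cdot(\rho\mathbf D)}{2\rho}\Big)\cdot\nabla .$$
Here $A\ge0$ is self-adjoint with principal symbol $a(\boldsymbol x,\xi)=\frac12\xi^\top\mathbf D\xi$. The vector field $V$ satisfies $V^*=-V-\operatorname{div}_\mu V$. If $\mu$ is invariant, then $V$ is the *current velocity*. Its flow preserves $\mu$, and the SDE is reversible exactly when $V=0$.

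Let $\alpha_1\le\alpha_2\le\cdots$ be the eigenvalues of $A$, with orthonormal eigenfunctions $\psi_j$. Let $P_n$ project onto $\psi_1,\dots,\psi_n$. Since $A$ is unitarily equivalent to a Laplace–Beltrami operator plus a smooth potential, the following published facts apply.

**(F1) Weyl laws** (Zworski, 2012, Chapters 14–15). We have $\alpha_n\sim c_An^{2/d}$ with $c_A>0$. For $f\in C_c^\infty(\mathbb R)$, the operator $f(h^2A)$ is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $f(a)$. For any such operator $B_h$ with principal symbol $s$, and $h=\alpha_n^{-1/2}$, the quantity $n^{-1}\operatorname{tr}(P_nB_h)$ tends to the Liouville average of $s$ over $\{a\le1\}$.

**(F2) Keldysh's theorem** (Gohberg & Krein, 1969, Chapter V, §11). The eigenvalues $\lambda_j$ of $\mathcal L$, counted with algebraic multiplicity and ordered by modulus, satisfy $|\lambda_n|\sim\alpha_n$.

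## 4 METHODOLOGY

The argument has two stages. The leading left singular space of $\mathcal K$ is almost invariant under $\mathcal L$, and the leading right singular space is almost invariant under $\mathcal L^*$. If $\mathcal R$ has few negative eigenvalues, the two spaces nearly coincide. They are then almost invariant under $V$, which forces $V$ to be Killing.

### 4.1 Locating the Singular Functions

Write $\mathcal Kw_j=\sigma_ju_j$ and $\mathcal K^*u_j=\sigma_jw_j$, with $\sigma_1\ge\sigma_2\ge\cdots>0$. Both $(u_j)$ and $(w_j)$ are orthonormal bases of smooth functions. Let $U_n$ and $W_n$ project onto their first $n$ elements.

**Lemma 4.1.** *As $n\to\infty$,*
$$-\ln\sigma_n\sim\tau\alpha_n,\qquad \|U_n-P_n\|_1=o(n).$$

*Proof.* See Appendix A.1. Thus $U_n$ fills the phase-space region $\{a\le\alpha_n\}$, whatever the drift.

For integers $2\le n\le m$, put $\eta=(\sigma_{m+1}/\sigma_n)^{1/2}\le1$. The constants below do not depend on $n$ or $m$.

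**Lemma 4.2.** *The operators $\mathcal LU_n$ and $\mathcal L^*W_n$ have norm at most $n^C$, and*
$$\|(1-U_m)\mathcal LU_n\|+\|(1-W_m)\mathcal L^*W_n\|\le\eta^2n^C.$$

*Proof.* See Appendix A.2.

### 4.2 Comparing the Two Singular Spaces

We measure the misalignment of the two spaces by
$$k=\#\{\text{singular values of }(1-W_m)U_n\text{ larger than }4\eta\}.$$
Each misaligned direction produces a negative mode.

**Lemma 4.3.** *The operator $\mathcal R$ has at least $k$ eigenvalues below $-\sigma_{m+1}/4$.*

*Proof.* See Appendix A.3.

On the other hand, a small $k$ makes $U_n$ almost commute with the first-order operator
$$\Omega=\tfrac12(\mathcal L-\mathcal L^*)=V+\tfrac12\operatorname{div}_\mu V .$$

**Lemma 4.4.** *Let $\chi$ be the spectral projection of $A$ for $[0,3\alpha_n]$. There is a constant $C_0$, independent of $\tau$, such that*
$$\|\chi[\Omega,U_n]\chi\|_1\le C_0\,n^{1/d}(m-n+k)+\eta n^C.$$

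*Proof.* See Appendix A.4. The factor $n^{1/d}$ is the size of $\Omega$ on the range of $\chi$, while $\mathcal L$ has size $n^{2/d}$ there. This gain is what yields the optimal exponent.

## 5 THEORETICAL ANALYSIS

**Theorem 5.1.** *Let $\mu$ be any sampling law, and suppose that $V$ is not Killing. There is $c>0$, independent of $\tau$, such that for every $\tau>0$,*
$$n_-(N)\ge cN^{1-1/d}\qquad\text{for all }N\ge N_0(\tau).\tag{3}$$

*Proof.* See Appendix A.5. An eigenvalue $\lambda$ of $\mathcal L$ with $\cos(\tau\operatorname{Im}\lambda)<0$ would give a negative mode at once. The theorem needs no such eigenvalue, and it applies even when the whole spectrum is real.

**Theorem 5.2.** *Let $\mu$ be invariant and fix $\tau>0$. The following are equivalent.*

1. *$\nu(\phi)>0$ for every real $\phi\ne0$.*
2. *$\nu(\phi)\ge0$ for every real $\phi\neq0$.*
3. *$V$ is Killing, and its time-$\tau$ flow is the identity.*

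*If these fail, Eq. (3) holds with $c$ independent of $\tau$. For $d\ge2$, the number of negative eigenvalues of $\mathcal R$ is therefore zero or infinite.*

*Proof.* See Appendix A.6. An irreversible example of condition 3 is $dX_t=(2\pi/\tau)\,dt+dB_t$ on $\mathbb R/2\pi\mathbb Z$.

The periods of a nontrivial flow form a discrete group. Hence an irreversible SDE has a negatively autocorrelated observable at every lag, except possibly the multiples of one number. There is no exception if the metric has no nonzero Killing field.

For KoopSDE, the population dynamic loss of a real orthonormal family is
$$\sum_{j=1}^N\mathbb E\,|\phi_j(X_\tau)-\nu(\phi_j)\phi_j(X_0)|^2=N-\sum_{j=1}^N\nu(\phi_j)^2,\tag{4}$$
under stationarity, as in Lemma 5.3 of Anonymous (2026).

**Corollary 5.3.** *Let $\mu$ be invariant and suppose that condition 3 fails. For large $N$, every orthonormal minimizer of Eq. (4) has at least $cN^{1-1/d}$ members whose rate in Eq. (2) is undefined. Moreover, $\mathcal R$ is not the time-$\tau$ operator of any $\mu$-reversible Markov semigroup.*

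*Proof.* We have $\nu(\phi_j)^2\le\langle\mathcal R^2\phi_j,\phi_j\rangle$, with equality only for eigenfunctions of $\mathcal R$. By Ky Fan's principle, the minimizers consist of eigenfunctions for $N$ eigenvalues of largest modulus. At least $n_-(N)$ of these eigenvalues are negative. Finally, the time-$\tau$ operator of a reversible semigroup is the square of a self-adjoint operator, so it is nonnegative. ∎

The next result shows why the effect is easy to miss.

**Theorem 5.4.** *For any sampling law and any $p$, there is $C_p$ such that $\nu(\phi)\ge-C_p\tau^p$ for all real $\phi\ne0$ and all $\tau\in(0,1]$.*

*Proof.* See Appendix A.7.

## 6 EXAMPLES

This section treats two families by explicit calculation.

**Optimality of the exponent.** Take Brownian motion on a torus, started from a nonuniform law.

**Proposition 6.1.** *Let $\mathcal S=(\mathbb R/2\pi\mathbb Z)^d$, $\mathcal L=\Delta$, and $\rho(\boldsymbol x)\propto1+\sum_{j\in\mathbb Z}2^{-|j|}e^{ijx_1}$. Then $V$ is not Killing, and $n_-(N)=\mathcal O(N^{1-1/d})$ for every $\tau>0$.*

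*Proof.* See Appendix A.8. So Theorem 5.1 has the correct exponent in every dimension.

**Linear SDEs on $\mathbb R^d$.** Consider $dX_t=\mathbf BX_t\,dt+\boldsymbol\sigma\,dB_t$, sampled from a nondegenerate Gaussian invariant law. The noise may be degenerate. Choose coordinates with $\mu=\mathcal N(0,\mathbf I)$, and put $\mathbf M=e^{\tau\mathbf B^\top}$. Assume $\mathbf M+\mathbf M^\top>0$, which holds for small $\tau$. The eigenvalues of $(\mathbf M+\mathbf M^\top)^{-1}(\mathbf M-\mathbf M^\top)$ can be written as $i\tan\theta_1,\dots,i\tan\theta_d$, with $|\theta_j|<\pi/2$.

**Proposition 6.2.** *On the span of the Hermite polynomials of degree $n$, the number of negative eigenvalues of $\mathcal R$ is*
$$\#\{\boldsymbol j\in\mathbb N_0^d:\ |\boldsymbol j|=n,\ \cos(\boldsymbol j\cdot\boldsymbol\theta)<0\}.$$
*If $\mathbf M\ne\mathbf M^\top$, the first negative eigenvalue occurs in degree $\lfloor\pi/(2\max_j|\theta_j|)\rfloor+1$.*

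*Proof.* See Appendix A.9.

## 7 CONCLUSION

For elliptic SDEs on a closed manifold, the signs of the autocorrelations at one lag decide reversibility, up to a periodic symmetry. Outside that class, a method that fits real orthonormal modes by Eq. (4) must eventually select modes with no real rate. These are statements about the population problem. The threshold $N_0(\tau)$ is not explicit, and we make no claim about the small values of $N$ used in the KoopSDE experiments.

**Future work.** The example in Proposition 6.1 is not stationary. We have not determined whether stationarity improves Eq. (3) to a positive proportion, although Appendix A.6 shows that it does when $V$ is Killing. Nonlinear SDEs on $\mathbb R^d$ are also not covered.

## A THEORETICAL PROOFS

### A.1 Proof of Lemma 4.1

Put $\Sigma_n=\alpha_1+\dots+\alpha_n$. Let $f_1,\dots,f_n$ be smooth and orthonormal. Let $\Pi_t$ project orthogonally onto the span of the $\mathcal K^tf_j$, and define
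$$J(t)=\|\mathcal K^tf_1\wedge\dots\wedge\mathcal K^tf_n\|,\qquad E(t)=\operatorname{tr}(A\Pi_t).$$
Ky Fan's principle gives $E(t)\ge\Sigma_n$. Since $V+V^*$ is bounded,
$$(\ln J)'=\operatorname{Re}\operatorname{tr}(\mathcal L\Pi_t)=-E(t)+\mathcal O(n).\tag{5}$$

**Singular values.** The maximum of $J(\tau)$ is $\sigma_1\cdots\sigma_n$, attained at $f_j=w_j$. By Eq. (5), it is at most $\exp(-\tau\Sigma_n+\mathcal O(n))$.

For a lower bound, let the $f_j$ span an invariant subspace of $\mathcal L$ with eigenvalues $\lambda_1,\dots,\lambda_n$. Then $J(\tau)\ge\exp(-\tau\sum_{j\le n}|\lambda_j|)$. By (F2),
$$-\sum_{j\le n}\ln\sigma_j=(1+o(1))\,\tau\Sigma_n.\tag{6}$$
The sequence $-\ln\sigma_j$ is nondecreasing. Compare its $n$th term with its averages over $[(1-\delta)n,n]$ and $[n,(1+\delta)n]$, and let $\delta\to0$. Equation (6) and (F1) give $-\ln\sigma_n\sim\tau\alpha_n$.

**Energy of $U_n$.** Take $f_j=w_j$, so that $\Pi_\tau=U_n$. The derivative of $\Pi=\Pi_t$ is $(1-\Pi)\mathcal L\Pi$ plus its adjoint. With $F=(1-\Pi)A\Pi$ and $G=(1-\Pi)V\Pi$, we obtain
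$$E'=-2\|F\|_2^2+2\operatorname{Re}\operatorname{tr}(F^*G)\le\tfrac12\|G\|_2^2\le CE.$$
The last step uses $\|Vf\|^2\le C\langle Af,f\rangle$.

Equations (5) and (6) give $\int_0^\tau(E-\Sigma_n)\,dt=o(\Sigma_n)$, and the integrand is nonnegative. Hence, for fixed $\delta\in(0,\tau)$,
$$\delta e^{-C\delta}E(\tau)\le\int_{\tau-\delta}^\tau E\,dt\le(\delta+o(1))\Sigma_n .$$
Letting $\delta\to0$ shows that $\operatorname{tr}(AU_n)-\Sigma_n=o(n\alpha_n)$.

**Distance to $P_n$.** The numbers $p_j=\langle U_n\psi_j,\psi_j\rangle$ lie in $[0,1]$ and sum to $n$. Therefore
$$\operatorname{tr}(AU_n)-\Sigma_n=\sum_{j\le n}(\alpha_n-\alpha_j)(1-p_j)+\sum_{j>n}(\alpha_j-\alpha_n)p_j .$$
All terms are nonnegative. For large $n$ and $j\le(1-\delta)n$, we have $\alpha_n-\alpha_j\ge c_\delta\alpha_n$. So $\sum_{j\le n}(1-p_j)\le\delta n+o(n)$ for every $\delta>0$. Thus
$$\|U_n-P_n\|_2^2=2\sum_{j\le n}(1-p_j)=o(n).$$
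The difference has rank at most $2n$, so its trace norm is $o(n)$. ∎

### A.2 Proof of Lemma 4.2

For a fixed small $r>0$, the function $F(t)=\mathcal K^tw_j$ is holomorphic and bounded by $C$ on $|t-\tau|\le2r$. On $I=[\tau,\tau+r]$, the semigroup property gives $\|F(t)\|\le C\sigma_j$.

The Taylor polynomial $Q$ of $F$ at $\tau$, of degree $s\ge1$, approximates $F$ on $I$ within $C2^{-s}$. By Lemma 4.1, we can make this error at most $\sigma_j$ with $s\le Cj^{2/d}$. Markov's inequality for polynomials, applied to each scalar component, gives
$$\sigma_j\|\mathcal Lu_j\|=\|Q'(\tau)\|\le\frac{2s^2}{r}\max_I\|Q\|\le Cj^{4/d}\sigma_j .$$
The same argument for the adjoint semigroup bounds $\|\mathcal L^*w_j\|$. By elliptic regularity, both $u_j$ and $w_j$ have $H^2$ norm at most $Cj^{4/d}$. This proves the first claim.

For $j\le n$ we have $\mathcal Lu_j=\sigma_j^{-1}\mathcal K\mathcal Lw_j$. Also $\|(1-U_m)\mathcal K\|=\sigma_{m+1}$. Hence
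$$\|(1-U_m)\mathcal Lu_j\|\le C\eta^2j^{4/d}.$$
Sum over $j\le n$. The estimate for $\mathcal L^*$ follows in the same way from $\mathcal L^*w_j=\sigma_j^{-1}\mathcal K^*\mathcal L^*u_j$. ∎

### A.3 Proof of Lemma 4.3

The singular value decomposition of $(1-W_m)U_n$ gives orthonormal families $g_1,\dots,g_k\in\operatorname{Ran}U_n$ and $f_1,\dots,f_k\in\operatorname{Ran}(1-W_m)$. They satisfy $\langle g_i,f_j\rangle=z_i\delta_{ij}$ with $z_i>4\eta$.

For a unit vector $\boldsymbol c\in\mathbb C^k$, put $f=\sum c_if_i$ and $g=\sum c_ig_i$. Set
$$\varepsilon=\sigma_{m+1},\qquad \delta=\eta\sigma_n=\varepsilon/\eta,\qquad \phi=f-\delta\mathcal K^{-1}g.$$
Then $\|\mathcal Kf\|\le\varepsilon$, $\|\delta\mathcal K^{-1}g\|\le\eta$, and $\langle g,f\rangle>4\eta$. Consequently,
$$\langle\mathcal R\phi,\phi\rangle=\operatorname{Re}\langle\mathcal Kf-\delta g,\ f-\delta\mathcal K^{-1}g\rangle<\varepsilon+\varepsilon\eta-4\delta\eta+\delta\eta\le-\varepsilon .$$
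In particular, the linear map $\boldsymbol c\mapsto\phi$ is injective. Since $\|\phi\|\le2$, the Rayleigh quotient is below $-\varepsilon/4$ on a subspace of dimension $k$. The min–max principle finishes the proof. ∎

### A.4 Proof of Lemma 4.4

Write $U=U_n$, $W=W_n$ and $q=m-n$. Call an operator *$r$-small* if it lies within $\eta n^C$, in operator norm, of an operator of rank at most $r$. The constant $C$ may increase finitely many times.

The projections $U_m-U$ and $W_m-W$ have rank $q$. By Lemma 4.2 and by taking an adjoint, both $(1-U)\mathcal LU$ and $W\mathcal L(1-W)$ are $q$-small.

By the definition of $k$, the operator $(1-W)U$ is $(q+k)$-small. The operator $W(1-U)$ has the same nonzero singular values. Indeed, in both cases they are the nonzero numbers $\sqrt{1-s^2}$, where $s$ runs over the singular values of the matrix $(\langle u_i,w_j\rangle)_{i,j\le n}$. Hence
$$U-W=(1-W)U-W(1-U)$$
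is $2(q+k)$-small.

On smooth functions we have the identity
$$[\mathcal L,U]=(1-U)\mathcal LU-W\mathcal L(1-W)-(U-W)\mathcal L(1-U)+W\mathcal L(U-W).$$
The operators $\mathcal L(1-U)\chi$ and $W\mathcal L$ have norm at most $n^C$, by Lemma 4.2 and $\|\mathcal L\chi\|\le C\alpha_n$. Thus $\chi[\mathcal L,U]\chi$ is $(6q+4k)$-small. Its self-adjoint part is $\chi[\Omega,U]\chi$, which is therefore $(12q+8k)$-small.

Since $\Omega$ is skew-adjoint and of first order,
$$\|\chi[\Omega,U]\chi\|\le2\|\Omega\chi\|\le C_1n^{1/d},$$
with $C_1$ independent of $\tau$. Use this bound for the first $12q+8k$ singular values. The remaining ones are at most $\eta n^C$, and at most $\operatorname{rank}\chi=\mathcal O(n)$ of them are nonzero. ∎

### A.5 Proof of Theorem 5.1

**Step 1: a lower bound for the commutator.** Let $v(\boldsymbol x,\xi)=\xi(V(\boldsymbol x))$. Its Hamiltonian field $H_v$ generates the lift of the flow of $V$ to $T^*\mathcal S$. Since $V$ is not Killing, $H_va\not\equiv0$. By homogeneity, $H_va\ne0$ at some point of $\{a=1\}$.

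Choose a nonnegative bump function $y\in C_c^\infty(\{a<2\})$ concentrated near that point. The field $H_v$ preserves Liouville volume, so the divergence theorem gives
$$\int_{\{a\le1\}}H_vy\;d\boldsymbol x\,d\xi=\int_{\{a=1\}}y\,H_va\;d\omega\ne0,$$
where $\omega$ is the induced measure on the level set. Let $\kappa\ne0$ be the average of $H_vy$ over $\{a\le1\}$.

Take $f\in C_c^\infty((-3,3))$ with $f=1$ on $[0,2]$. With $h=\alpha_n^{-1/2}$, define
$$Y=f(h^2A)\operatorname{Op}_h(y)f(h^2A).$$
Then $Y=\chi Y\chi$, the norms $\|Y\|$ are bounded, and $[\Omega,Y]$ is a uniformly bounded semiclassical operator with principal symbol $H_vy$. Lemma 4.1 and (F1) give
$$-\operatorname{tr}\big(\chi[\Omega,U_n]\chi Y\big)=\operatorname{tr}\big(U_n[\Omega,Y]\big)=\operatorname{tr}\big(P_n[\Omega,Y]\big)+o(n)=\kappa n+o(n).$$
Neither $\kappa$ nor $Y$ depends on $\tau$. So there is $c_1>0$, independent of $\tau$, such that for all large $n$,
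$$\|\chi[\Omega,U_n]\chi\|_1\ge c_1n.\tag{7}$$

**Step 2: the choice of $n$ and $m$.** Put $n_0=\lfloor N/8\rfloor$ and $q=\lfloor n_0^{1-3/(2d)}\rfloor$. Then $q=o(n_0^{1-1/d})$. Lemma 4.1 gives
$$\ln(\sigma_{n_0}/\sigma_{2n_0})\ge c'n_0^{2/d}.$$
Cover $[n_0,2n_0]$ by at most $2n_0/(q+1)$ consecutive steps of length $q+1$. One step, starting at some $n\in[n_0,2n_0]$, satisfies
$$\ln(\sigma_n/\sigma_{n+q+1})\ge\tfrac12c'n_0^{2/d-1}(q+1)\ge\tfrac12c'n_0^{1/(2d)}.$$
Take $m=n+q$. Then $\eta n^C\to0$ for every $C$. Lemma 4.4 and Eq. (7) yield, for large $N$,
$$k\ge\frac{c_1}{2C_0}\,n^{1-1/d}.$$

**Step 3: the position of the negative eigenvalues.** By Lemma 4.3, $\mathcal R$ has $k$ eigenvalues below $-\sigma_{m+1}/4$. For large $N$ we have $m+1\le3n_0$, and Lemma 4.1 gives $\sigma_{4n_0}\le\sigma_{3n_0}/4$.

By Ky Fan's inequality for the singular values of a sum, the $8n_0$th singular value of $\mathcal R$ is at most $\sigma_{4n_0}\le\sigma_{m+1}/4$. The $k$ negative eigenvalues therefore lie among the first $8n_0\le N$. Hence $n_-(N)\ge k$, which proves Eq. (3). ∎

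### A.6 Proof of Theorem 5.2

Suppose first that $V$ is Killing, and let $T$ be its time-$\tau$ flow. The flow preserves both $\mu$ and the metric. So $\mathcal Tf=f\circ T$ is unitary, commutes with $A$, and satisfies $\mathcal K=e^{-\tau A}\mathcal T$.

If $T$ is the identity, then $\mathcal K=e^{-\tau A}$ is strictly positive. Thus 3 implies 1, and 1 clearly implies 2. It remains to prove Eq. (3) whenever 3 fails. By Theorem 5.1, we may assume that $V$ is Killing and $T\ne\mathrm{id}$.

Choose the $\psi_j$ so that $\mathcal T\psi_j=e^{i\vartheta_j}\psi_j$. The eigenvalues of $\mathcal R$ are then $e^{-\tau\alpha_j}\cos\vartheta_j$.

For $f\in C_c^\infty(\mathbb R)$, the kernel $K_h$ of $f(h^2A)$ is $\mathcal O(h^{-d})$ uniformly and $\mathcal O(h^\infty)$ off the diagonal. The fixed set of a nontrivial isometry of a connected manifold has measure zero. Dominated convergence gives
$$\operatorname{tr}\big(\mathcal Tf(h^2A)\big)=\int K_h(T\boldsymbol x,\boldsymbol x)\,d\mu=o(h^{-d}).$$
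Approximating the indicator of $[0,1]$ by such $f$ and using (F1), we get $n^{-1}\sum_{j\le n}\cos\vartheta_j\to0$. In the same way, $n^{-1}\sum_{j\le n}\cos2\vartheta_j$ tends to $0$ if $T^2\ne\mathrm{id}$, and it equals $1$ otherwise.

The average of $|\cos\vartheta_j|\ge\cos^2\vartheta_j$ is therefore at least $\frac12-o(1)$. The average of the negative part of $\cos\vartheta_j$ is then at least $\frac14-o(1)$. So for large $n$, at least $n/8$ indices $j\le n$ have $\cos\vartheta_j<-\frac18$.

These indices give eigenvalues below $-e^{-\tau\alpha_n}/8$. By (F1), at most $2n$ eigenvalues have modulus above $e^{-\tau\alpha_n}/8$. Hence $n_-(2n)\ge n/8$ for large $n$, which is stronger than Eq. (3). ∎

### A.7 Proof of Theorem 5.4

Constants in this proof are uniform for $t,\tau\in(0,1]$. Fix an integer $r\ge\max(2p,1)$ and put $H_t=e^{-tA/2}$. Define differential operators by $V_0=V$, $Q_0=1$, and
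$$(j+1)V_{j+1}=\tfrac12[A,V_j],\qquad (j+1)Q_{j+1}=-\tfrac12[A,Q_j]+\sum_{i\le j}V_iQ_{j-i}.$$
By induction, $V_j$ has order at most $j+1$ and $Q_j$ has order at most $j$.

Differentiating $s\mapsto H_{t-s}\sum_{j<r}(t-s)^jV_jH_s$ and integrating over $[0,t]$ gives
$$VH_t=H_t\sum_{j<r}t^jV_j+Z_t,\qquad Z_t=r\int_0^t(t-s)^{r-1}H_{t-s}V_rH_s\,ds.$$
Let $Q(t)=\sum_{j\le r}t^jQ_j$ and $G(t)=H_tQ(t)H_t$. Then
$$G'-\mathcal LG=H_t\Big(Q'+\tfrac12[A,Q]-\sum_{j<r}t^jV_jQ\Big)H_t-Z_tQH_t .$$

By the recursion, the bracket contains only powers $t^j$ with $j\ge r$. The coefficient of $t^j$ has order at most $j+1$. The operator $Z_t$ maps the Sobolev space of order $r+1$ to $L^2$ with norm $\mathcal O(t^r)$. The operator $H_t$ gains $s$ derivatives at cost $\mathcal O(t^{-s/2})$. Hence $\|G'-\mathcal LG\|\le Ct^{(r-1)/2}$, and Duhamel's formula gives
$$\|\mathcal K^\tau-G(\tau)\|\le C\tau^{(r+1)/2}.$$

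Next, $|\langle Q_jg,g\rangle|\le C\langle(1+A)^{j/2}g,g\rangle$. Taking $g=H_\tau\phi$ with $\|\phi\|=1$, we find
$$\operatorname{Re}\langle G(\tau)\phi,\phi\rangle\ge\inf_{\alpha\ge0}\ e^{-\tau\alpha}\Big(1-C\sum_{j=1}^r\big(\tau\sqrt{1+\alpha}\big)^j\Big).$$
The expression under the infimum is negative only if $\tau\sqrt{1+\alpha}\ge c$. In that range it is $\mathcal O(e^{-c'/\tau})$. The two estimates together prove the theorem. ∎

### A.8 Proof of Proposition 6.1

The density is a constant plus a Poisson kernel, so it is smooth and positive. The field $V=-(\partial_1\ln\rho)\,\partial_1$ is not constant, hence not Killing.

First let $d=1$. Write $\phi=\sum\phi_je^{ijx}$ and $\beta_j=e^{-\tau j^2}$. Up to a positive constant factor, $\langle\mathcal R\phi,\phi\rangle$ equals
$$2\sum_j\beta_j|\phi_j|^2+\sum_{j,l}(\beta_j+\beta_l)2^{-|j-l|}\phi_l\bar\phi_j .\tag{8}$$
Choose an integer $j_0\ge1$ with $2e^{-\tau j_0}\le\frac13$. Let $\mathcal X$ be the subspace of finite codimension on which
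$$\phi_j=0\ \text{ for }|j|<j_0,\qquad \sum_{j>0}2^{-j}\phi_j=\sum_{j<0}2^{j}\phi_j=0 .$$

On $\mathcal X$, indices of opposite signs contribute zero to the double sum, because $2^{-|j-l|}=2^{-|j|}2^{-|l|}$ for them. For $j,l>0$, we may subtract the kernel $\beta_j2^{j-l}+\beta_l2^{l-j}$, which also contributes zero. For $j_0\le j\le l$, the remaining entry is $\beta_l(2^{j-l}-2^{l-j})$. It vanishes on the diagonal, and its modulus is at most
$$\sqrt{\beta_j\beta_l}\;e^{-\tau(l^2-j^2)/2}\,2^{l-j}\le\sqrt{\beta_j\beta_l}\;3^{-(l-j)}.$$
Negative indices are treated in the same way. Since $2\sum_{s\ge1}3^{-s}=1$, Eq. (8) is at least $\sum\beta_j|\phi_j|^2$ on $\mathcal X$.

The one-dimensional operator $\mathcal R_1$ therefore has finitely many negative eigenvalues. By min–max, it also has at least $2J-C$ eigenvalues above $ce^{-\tau J^2}$, for every integer $J\ge1$.

In dimension $d$ we have $\mathcal R=\mathcal R_1\otimes e^{\tau\Delta'}$, where $\Delta'$ acts on the other $d-1$ variables. For large $J$, at least $J^d$ eigenvalues exceed $ce^{-\tau dJ^2}$. Only $\mathcal O(J^{d-1})$ negative eigenvalues have modulus above that level. Take $J=\lceil N^{1/d}\rceil$. ∎

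### A.9 Proof of Proposition 6.2

By Mehler's formula, the Hermite spaces reduce $\mathcal K$. On the space of degree $n$, it acts as the symmetric tensor power $\operatorname{Sym}^n\mathbf M$.

Diagonalize the Hermitian forms $\mathbf M+\mathbf M^\top>0$ and $-i(\mathbf M-\mathbf M^\top)$ simultaneously, and rescale. This gives an invertible complex matrix $\mathbf G$ with
$$\mathbf G^*\mathbf M\mathbf G=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_d}).$$
Taking symmetric powers, the self-adjoint part of $\operatorname{Sym}^n\mathbf M$ is congruent to $\operatorname{diag}(\cos(\boldsymbol j\cdot\boldsymbol\theta))_{|\boldsymbol j|=n}$. Sylvester's law of inertia gives the count.

Let $\theta_*=\max_j|\theta_j|$, which is positive if $\mathbf M\ne\mathbf M^\top$. No cosine is negative while $n\theta_*\le\pi/2$. For the next value of $n$ we have $n\theta_*\in(\pi/2,\pi)$, so $\cos(n\theta_*)<0$. ∎
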